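\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Ps}{\mathsf{P}}
\newcommand{\Sp}{\mathsf{Sp}}
\newcommand{\Split}{\mathsf{Split}}
\newcommand{\Dsplit}{\mathsf{DSplit}}
\newcommand{\Herm}{\mathrm{Herm}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calR}{\mathcal{R}}
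\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cyc}{cyc}

\begin{document}

\title{Optimal universal shadows:\\ simulating every measurement from one classical record}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many copies of an unknown mixed state $\rho\in\C^{d\times d}$ must be measured so that the classical outcome can later stand in for $k$ copies of $\rho$ in an \emph{arbitrary} entangled experiment. We construct one measurement on $n$ copies whose outcome can be turned back into $(1-\gamma)\,n\,\lmin(\rho)/\lmax(\rho)$ copies, with exponentially small error in trace distance, as soon as $n\ge C_\gamma\, d/\lmin(\rho)$. The rate $\lmin/\lmax$ is exactly optimal, and the threshold $d/\lmin$ is optimal up to a constant. For states of bounded condition number the cost is therefore $\Theta(k+d^2)$, whereas learning the state and preparing copies of the estimate costs order $kd^2$. Chen, Li and Liu found that oblivious measurements match adaptive ones for linear observables at high precision. Our result shows that, for well-conditioned states, this holds for every statistical task. We also show that $n\ge Cd^2$ copies of such a state are interconvertible, up to a constant factor in $n$, with the classical observation $\rho+G/\sqrt{nd}$, where $G$ is a GUE matrix. The proofs rest on a positivity theorem for tensor-valued Hermite polynomials on Schur subspaces.
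\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

This paper is about the cost of measuring a quantum state before knowing what one wants to learn from it. The best understood case is that of linear properties, where one wants $\tr(O_i\rho)$ to accuracy $\eps$ for $m$ bounded observables $O_i$. In shadow tomography~\cite{Aar} the measurement may depend on the observables. In classical shadows~\cite{HKP} it may not.

Chen, Li and Liu~\cite{CLL} discovered that this distinction vanishes at high precision: for $\eps=O(d^{-12})$, an oblivious measurement attains the classical rate $O(\log(m)/\eps^2)$. Pelecanos, Spilecki and Wright~\cite{PSW} extended the range to $\eps=O(1/d)$. A lower bound of Svetlichnyy~\cite{Sve} shows that, for a single observable, the range cannot be extended further. At low precision the two problems are far apart, since shadow tomography takes $O(\log^2(m)/\eps^2)$ copies in any dimension~\cite{GPSTW}. So for linear observables, obliviousness becomes free at about $d^2$ copies.

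Is this a fact about linear observables, or about the quantum data themselves? Someone who holds $\rho^{\otimes k}$ can test hypotheses, estimate nonlinear functions, or feed the copies into a quantum algorithm. We ask for a classical shadow that can replace the copies in \emph{all} such uses.

Formally, an \emph{$(n,k)$ universal shadow scheme} consists of a measurement on $n$ copies and, for each outcome $z$, a state $\omega_z$ on $(\C^d)^{\otimes k}$. Its \emph{error} on $\rho$ is
\[
\tfrac12\norm{\E_z[\omega_z]-\rho^{\otimes k}}_1,
\]
where $z$ is obtained by measuring $\rho^{\otimes n}$. In other words, it is a measure-and-prepare channel that takes $\rho^{\otimes n}$ close to $\rho^{\otimes k}$. If the error is $\delta$, then every POVM $\{A_y\}$ on $\rho^{\otimes k}$ can be simulated classically, to total variation distance $\delta$, by drawing $y$ with probability $\tr(A_y\omega_z)$. As in classical shadows, the POVM may be revealed after the measurement but does not depend on $z$, and one record serves many POVMs by a union bound.

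The obvious scheme learns $\rho$ to infidelity $O(1/k)$ and prepares copies of the estimate. It uses $O(kd^2)$ copies~\cite{PSW}. Known results do not suggest that one can do much better in high dimension. Any scheme also produces $(\rho^T)^{\otimes k}$, by preparing $\omega_z^T$, and the sample-optimal transposition protocol for worst-case states of rank $r$ uses order $krd$ copies~\cite{FGSS}. Moreover, $k=n$ with vanishing error is impossible for noncommuting families of states~\cite{YBCH}.

We show that the cost per copy is governed by the condition number $\kappa(\rho)=\lmax(\rho)/\lmin(\rho)$, and that the dimension only enters through a one-time cost. Three conclusions follow.
\begin{itemize}[leftmargin=*]
\item {\bf The price of measuring first is the condition number.} Once $n$ is large compared with $d/\lmin$, each simulated copy costs $(1+o(1))\kappa(\rho)$ measured copies. Both the price and the threshold are optimal. The scheme is told nothing about the spectrum.
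\item {\bf Obliviousness is free for every task on well-conditioned states.} If $\kappa=O(1)$, then anything achievable with $k$ copies and a measurement designed for the task is achievable with $O(k+d^2)$ copies and one fixed measurement. With $o(d^2)$ copies, not even one copy can be simulated.
\item {\bf Well-conditioned quantum data are classical Gaussian data.} Above the same threshold, copies of $\rho$ can be converted into $\rho$ plus GUE noise, and back, at a constant-factor loss. Upper and lower bounds from classical Gaussian statistics therefore transfer to arbitrary entangled measurements.
\end{itemize}

The closest earlier results are asymptotic and in fixed dimension. Superbroadcasting~\cite{DMP} shows that mixed qubit states can be distributed to many parties with perfect single-copy marginals. Kazi and Marvian~\cite{KM} obtain optimal linear conversion rates between qubit states of given purities from the right logarithmic derivative (RLD) Fisher information, and they also treat measure-and-prepare conversions; see also~\cite{BGA}. We do not claim the asymptotic rate for qubits as new. For fixed $d$ and distinct eigenvalues, the rate can also be anticipated from quantum local asymptotic normality~\cite{KG}. That theorem approximates $\rho^{\otimes n}$ by a \emph{quantum} Gaussian model as $n\to\infty$, with constants depending on the dimension and the spectrum. It says nothing at $n\approx d^2$, where tomography has only just reached constant accuracy. Our results hold from that point on and need no eigenvalue gaps.

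\section{Our contributions}

Throughout, $C$ and $c$ denote large and small positive absolute constants. Distance means trace distance for states and total variation distance for distributions. Our main theorem is the following.

\begin{theorem}\label{thm:main}
For all $d,n$ and $\gamma\in(0,1)$ there is a measurement on $n$ copies which, for every $k$, extends to an $(n,k)$ universal shadow scheme with the following guarantee. On every state $\rho$ with
\[
n\ \ge\ \frac{C}{\gamma^{5}}\cdot\frac{d}{\lmin(\rho)}
\qquad\text{and}\qquad
k\ \le\ (1-\gamma)\,\frac{\lmin(\rho)}{\lmax(\rho)}\,n,
\]
the error is at most $\exp(-c\gamma^5 n\lmin(\rho))$.
\end{theorem}

The record is a pair of $d\times d$ Hermitian matrices. The states $\omega_z$ need not be close to $\rho^{\otimes k}$ individually; they are chosen so that the fluctuations of $z$ cancel in the average. Both conditions in the theorem are needed.

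\begin{theorem}\label{thm:lower}
Consider any $(n,k)$ universal shadow scheme with $k\ge1$ and $d\ge 2$.
\begin{enumerate}[label=(\alph*)]
\item Let $\gamma\in(0,1]$, and let $\rho$ satisfy $n\lmin(\rho)\ge1$. If the error is at most $c\gamma^3/\kappa(\rho)^2$ on all states within operator norm distance $\sqrt{\lmin(\rho)/n}$ of $\rho$, then $k<(1+\gamma)\,n/\kappa(\rho)$.
\item Let $d\ge C$ and $e^{-d/4}\le a\le 1/(2d)$. If the error is at most $c\,ad$ on all states with $aI\preceq\rho\preceq(2/d)I$, then $n\ge c\,d/a$.
\end{enumerate}
Both statements also hold for every quantum channel that takes $\rho^{\otimes n}$ to $(\rho^T)^{\otimes k}$ with the stated error.
\end{theorem}

By part (a), the rate $1/\kappa(\rho)$ cannot be beaten even by a scheme tailored to a shrinking neighborhood of $\rho$. The two theorems also show that $1/\kappa(\rho)$ is the exact rate at which an unknown state can be transposed. In terms of sample complexity they give the following.

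\begin{corollary}\label{cor:tight}
Let $d\ge C$, $e^{-d/4}\le a\le 1/(8d)$ and $8/d\le b\le1$. The least $n$ for which some $(n,k)$ scheme has error at most $c(a/b)^2$ on all states with $aI\preceq\rho\preceq bI$ is
\[
n=\Theta\Bigl(\frac{d+kb}{a}\Bigr).
\]
For $a,b=\Theta(1/d)$ the error is a constant and the bound is $\Theta(k+d^2)$.
\end{corollary}

\noindent\textbf{Equivalence with a classical Gaussian model.} Let $G$ be a standard Gaussian vector in the space $\Herm_d$ of Hermitian matrices with inner product $\tr(XY)$, that is, a GUE matrix. Write $\calG_n$ for the experiment in which one observes $\rho+G/\sqrt{nd}$, and $\calS_\kappa$ for the set of states of condition number at most $\kappa$.

\begin{theorem}\label{thm:equiv}
Let $\kappa\ge1$ and $n\ge Cd^2$. There are maps, not depending on $\rho\in\calS_\kappa$, that perform the following conversions with error at most $e^{-cn/d}$:
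\[
\rho^{\otimes\lceil128\kappa n\rceil}\ \longrightarrow\ \calG_n,
\qquad\qquad
\calG_{128\kappa^3n}\ \longrightarrow\ \rho^{\otimes n}.
\]
\end{theorem}

For nearly flat spectra the loss factors tend to $1$ (Theorem~\ref{thm:balanced}). We give two applications. The first identifies the complexity of shadow tomography on $\calS_\kappa$ for each individual list of observables, up to an additive $d^2$. The second implements maps that need not be positive, such as the partial transpose, at a constant rate.

\begin{corollary}\label{cor:apps}
Fix $\kappa>1$.
\begin{enumerate}[label=(\alph*)]
\item Given Hermitian $O_1,\dots,O_m$, let $w=d^{-1/2}\E\max_i|\tr(O_iG_0)|$, where $G_0$ is the traceless part of $G$. Let $n^*$ be the number of copies needed, with arbitrary measurements, to estimate all $\tr(O_i\rho)$ to accuracy $\eps$ with probability $0.9$ for every $\rho\in\calS_\kappa$. Then
\[
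n^*+d^2=\Theta_\kappa\bigl(w^2/\eps^2+d^2\bigr),
\]
and the upper bound is attained by an oblivious measurement.
\item Let $\Psi:\Herm_d\to\Herm_d$ be linear with $\norm{\Psi(X)}_F\le\norm X_F$. Then $O_\kappa(k+d^2+d\log(1/\delta))$ copies of $\rho$ can be converted into $\Psi(\rho)^{\otimes k}$ with error $\delta$ whenever $\rho,\Psi(\rho)\in\calS_\kappa$.
\end{enumerate}
\end{corollary}

For linear observables, the splitting reduction of~\cite{CLL,CLLtomo} removes every assumption on the spectrum. This gives classical shadows with Gaussian errors.

\begin{corollary}\label{cor:all}
For $n\ge Cd^2$ there is a measurement on $n$ copies with the following property for \emph{every} state $\rho$. Its outcome $\hat\rho$ is within distance $e^{-cn/d}$ of a mixture of Gaussian distributions on $\Herm_d$, each having mean $\rho$ and satisfying $\mathrm{Var}[\tr(O\hat\rho)]\le C\norm O^2/n$ for all Hermitian $O$.
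\end{corollary}

Thus $O(d^2+\log(m)/\eps^2)$ copies suffice for $m\ge2$ observables, which includes the high-precision bounds of~\cite{CLL,PSW}.

\section{Technical overview}

The analysis in~\cite{CLL} linearizes $\rho^{\otimes t}$ around the maximally mixed state and controls two moments of an estimator. To simulate arbitrary experiments we need the whole law of the outcome, and at $n\approx d^2$ the linearization is not accurate. We therefore prescribe the law and solve for the measurement. It is convenient to use a Poisson number of copies, described by the state $\Ps(M)=e^{-\tr M}\bigoplus_k M^{\otimes k}/k!$ with $M=n\rho$.

\medskip\noindent\textbf{Two formal solutions.} Given $Y=M+\sqrt t\,G$, one can estimate $M^{\otimes k}$ without bias by adding imaginary noise of the same size. The estimate is the tensor Hermite polynomial
\[
H_k(Y,t)=\E_{G'}\,(Y+i\sqrt t\,G')^{\otimes k}.
\]
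If these operators were positive and correctly normalized, we could prepare them and recover the copies exactly. The same polynomials appear in the opposite direction. The likelihood ratio of a Brownian motion $B_t$ in $\Herm_d$ with drift $M$ is
\[
e^{\tr(MB_t)-t\norm M_F^2/2}=\tr\Bigl[\Ps(M)\bigoplus_kH_k(I+B_t,t)\Bigr].
\]
If the operators on the right were positive, they would form a POVM with exactly Gaussian outcomes. In general they are not positive. On the symmetric subspace, $H_k(xI,t)$ is a scalar Hermite polynomial, with zeros up to about $2\sqrt{tk}$. Keeping the noise small enough to avoid these zeros would cost a factor of $d$ in each direction.

\medskip\noindent\textbf{Positivity on typical Schur subspaces.} Copies of a well-conditioned state have almost no weight on the symmetric subspace. For $k\ge d^2$, their Young diagram typically has a first row of length $O(k/d)$. Lemma~\ref{lem:positive} shows that on diagrams whose first row has length at most $L$,
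\[
H_k(X,t)\succeq0\qquad\text{whenever}\qquad X\succeq2\sqrt{t(L+d)}\,I .
\]
These diagrams are the ones that occur in the antisymmetric subspace of $(\C^d\otimes\C^L)^{\otimes k}$. There, a swap of two $\C^d$ factors equals \emph{minus} the swap of the corresponding $\C^L$ factors. Hence imaginary noise on $\C^d$ has the same effect as real noise on $\C^L$, and small real noise preserves positivity. This exchange is an operator version of the duality for characteristic polynomials of the GUE~\cite{BH,Des}. Gaussian quadrature then replaces the real noise by bounded noise without any error.

\medskip\noindent\textbf{Controlling the truncation.} We must discard long diagrams and atypical matrices. The discarded terms are signed, so their rarity alone does not bound their effect. We add the noise continuously and stop just before positivity could fail. Optional stopping then preserves the exact identities while keeping every operator positive. The branching rule shows that the normalization can only change through diagrams whose first row has length exactly $L$, and these have exponentially small weight.

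\medskip\noindent\textbf{Reduction to the balanced case.} For states whose eigenvalues are nearly equal, the two conversions lose almost nothing. For a general state we first find a multiplicative estimate $\tilde\rho$. We filter each copy by a multiple of $\tilde\rho^{-1/2}$ before measuring, and by a multiple of $\tilde\rho^{1/2}$ after preparing. The filters succeed with probabilities close to $d\lmin$ and $1/(d\lmax)$, whose product is the optimal rate. The plan of making a rough estimate and passing to a balanced state comes from~\cite{CLL,CLLtomo}. Those papers mix in a known state, and we use filters because we have to undo the operation on the copies themselves.

\medskip\noindent\textbf{Lower bounds.} The bound on the rate is a quantitative form of the RLD argument (compare~\cite{KM}). Transposition reverses the order of operator products, which exchanges the roles of $\lmax$ and $\lmin$. For the threshold we draw $\rho$ from a Wishart ensemble. The overlap between $\rho$ and a simulated copy is then controlled by a Jucys--Murphy element, and it can match $\tr\rho^2$ only if the first row of the input diagram reaches length $\Omega(d)$.

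\section{Outlook}

Our results concern the number of copies. We do not know whether the measurement and the preparation can be implemented in time $\mathrm{poly}(n,d)$. The fermionic description in Lemma~\ref{lem:positive} seems a reasonable starting point.

Corollary~\ref{cor:tight} is stated for errors polynomially small in $a/b$. For constant error and very ill-conditioned states, learning and preparing can beat our scheme, and we expect the optimal cost to depend on the whole spectrum. Finally, Theorem~\ref{thm:lower}(b) rules out universal simulation with $o(d^2)$ copies. It would be interesting to know which restricted classes of tasks, such as unitarily invariant ones, have a classical Gaussian description in that range.

\newpage
\appendix

\section{Representation Theory and Poissonized Copies}

By Schur--Weyl duality, $(\C^d)^{\otimes k}=\bigoplus_\lambda\Sp_\lambda\otimes V_\lambda$, where $\lambda$ ranges over partitions of $k$ with at most $d$ rows. Permutations act on the factors $\Sp_\lambda$, and $X^{\otimes k}=\bigoplus_\lambda I\otimes\pi_\lambda(X)$. We write $\dim\lambda=\dim\Sp_\lambda$ and $s_\lambda(X)=\tr\pi_\lambda(X)$.

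Let $\Pi_L^k$ project onto the summands with $\lambda_1\le L$, and let $\Pi_L=\bigoplus_k\Pi^k_L$. Thus $\Pi_L^0=1$, and $\Pi_L^k=0$ for $k>dL$. Each $\Pi_L^k$ is a central linear combination of permutations. Let $J_j=\sum_{i<j}(i\,j)$ be the Jucys--Murphy elements. The content of a box is its column index minus its row index.

\begin{fact}[see \cite{OV,Wri}]\label{fact:rep}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item (Branching rule.) For $L\ge1$, \ $\Pi^k_{L-1}\otimes I\preceq\Pi_L^{k+1}\preceq\Pi_L^k\otimes I$.
\item We have $\sum_{\pi\in S_k}x^{\cyc(\pi)}\pi=\prod_{j\le k}(x+J_j)$. On the summand $\lambda$ this operator is the scalar $\prod_{\square\in\lambda}(x+\mathrm{content}(\square))$. The element $J_{k+1}$ commutes with $S_k$, and on the range of $\Pi^k_L\otimes I$ its eigenvalues are at most $L$.
\item (RSK.) If $\lambda$ is measured on $\rho^{\otimes k}$, then $\lambda_1$ is distributed as the length of the longest weakly increasing subsequence of a word with $k$ independent letters drawn from the spectrum of $\rho$.
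\end{enumerate}
\end{fact}

\begin{definition}
For $M\succeq0$, let $\Ps(M)=e^{-\tr M}\bigoplus_{k\ge0}M^{\otimes k}/k!$. Let $q_L(M)=1-\tr(\Pi_{L-1}\Ps(M))$ be the probability of finding $\lambda_1\ge L$ in this state.
\end{definition}

The state $\Ps(\nu\rho)$ consists of $\Poi(\nu)$ copies of $\rho$. So $\rho^{\otimes n}$ can be converted into $\Ps(\nu\rho)$ with error $\Pr[\Poi(\nu)>n]$, and $\Ps(\nu\rho)$ into $\rho^{\otimes k}$ with error $\Pr[\Poi(\nu)<k]$.

\section{Basic Facts}

\begin{fact}[see \cite{Ver}]\label{fact:tails}
Let $x,u>0$.
\begin{enumerate}[label=(\roman*)]
\item Each of $\Pr[\Poi(\nu)\ge\nu+x]$ and $\Pr[\Poi(\nu)\le\nu-x]$ is at most $\exp(-x^2/(2\nu+2x))$.
\item If $Z$ is a $d\times r$ matrix of independent standard complex Gaussians and $r\ge d$, then with probability at least $1-2e^{-u^2}$ all its singular values lie in $\sqrt r\pm C(\sqrt d+u)$.
\item If $B_t$ is standard Brownian motion in $\Herm_d$, then $\Pr[\sup_{t\le T}\norm{B_t}\ge C\sqrt T(\sqrt d+u)]\le4e^{-u^2}$.
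\end{enumerate}
\end{fact}
Part (iii) follows from (ii) and L\'evy's maximal inequality, because $G$ has the law of $(Z+Z^\dagger)/\sqrt2$.

\begin{claim}[Filtering]\label{claim:filter}
If $\norm K\le1$, there is a channel that maps $\Ps(M)$ to $\Ps(KMK^\dagger)$ for every $M\succeq0$.
\end{claim}
\begin{proof}
Apply the instrument $\{K,(I-K^\dagger K)^{1/2}\}$ to each copy, and keep the copies with the first outcome. With $M'=KMK^\dagger$, the $j$-copy part of the output is
\[
e^{-\tr M}\sum_{k\ge j}\frac1{k!}\binom kj(\tr M-\tr M')^{k-j}M'^{\otimes j}=e^{-\tr M'}\frac{M'^{\otimes j}}{j!}.\qedhere
\]
\end{proof}

\begin{claim}\label{claim:row}
If $0\preceq M\preceq\mu I$, $0<\xi\le1$ and $L\ge(1+\xi)\mu$, then $q_L(M)\le(4e/\xi)^d\,e^{-\xi^2\mu/16}$.
\end{claim}
\begin{proof}
Generate the Poissonized word of Fact~\ref{fact:rep}(iii) from $d$ independent Poisson processes on $[0,1]$ whose rates are the eigenvalues of $M$. Cut $[0,1]$ into $K=\lceil2d/\xi\rceil$ equal intervals, which gives a $K\times d$ grid of cells. Every weakly increasing subsequence lies in a monotone path of $K+d-1$ cells. There are at most $\binom{K+d}{d}\le(4e/\xi)^d$ such paths. The number of points in a fixed path is Poisson with mean at most $(1+\xi/2)\mu$. Apply Fact~\ref{fact:tails}(i) and a union bound.
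\end{proof}

\section{Tensor Hermite Polynomials}

Since $\E[G\otimes G]$ is the swap operator, Wick's formula gives, for $X\in\Herm_d$ and $t\ge0$,
\begin{equation}\label{eq:wick}
H_k(X,t):=\E\,(X+i\sqrt t\,G)^{\otimes k}=\sum_{\mathfrak m}(-t)^{|\mathfrak m|}\prod_{\{j,j'\}\in\mathfrak m}(j\,j')\prod_{l\text{ unmatched}}X_l .
\end{equation}
The sum is over partial matchings $\mathfrak m$ of $[k]$, and $X_l$ is $X$ acting on the $l$th factor. So $H_k(X,t)$ is Hermitian and commutes with permutations, and therefore with $\Pi_L^k$.

For independent $G,G'$ we have $\E(G+iG')^{\otimes2}=0$. By Wick's formula, all tensor moments of $G+iG'$ of positive order then vanish. Hence $\E H_k(X+\sqrt s\,G,t+s)=H_k(X,t)$, that is,
\begin{equation}\label{eq:mart}
H_k(X+B_t,t)\ \text{ is a martingale.}
\end{equation}
For an integer $L\ge1$, put
\[
N=L+d,\qquad \calR_L=\{(X,t):X\succeq2\sqrt{tN}\,I\}.
\]

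\begin{lemma}[Positivity]\label{lem:positive}
If $(X,t)\in\calR_L$, then $\Pi_L^kH_k(X,t)\succeq0$ for every $k$.
\end{lemma}
\begin{proof}
Let $P_-$ project onto the antisymmetric subspace of $(\C^d\otimes\C^L)^{\otimes k}$. Write $(j\,j')_d$ and $(j\,j')_L$ for the swaps of the two kinds of factors. Their product acts as $-1$ on the range of $P_-$, so $(j\,j')_LP_-=-(j\,j')_dP_-$. Let $G_L$ be an $L\times L$ GUE matrix. Expanding by Wick's formula and comparing with~\eqref{eq:wick}, one matching at a time, gives
\begin{equation}\label{eq:dual}
(H_k(X,t)\otimes I)\,P_-=\E\,\bigl(X\otimes I_L+\sqrt t\,I_d\otimes G_L\bigr)^{\otimes k}P_- .
\end{equation}

Next we replace $G_L$ by a bounded matrix. We have $G_L=U\diag(y)U^\dagger$, where $U$ is Haar distributed and $y$ is independent of $U$, with density proportional to $\Delta(y)^2=\prod_{p<p'}(y_p-y_{p'})^2$ relative to the standard Gaussian measure on $\mathbb R^L$. Fix $U$. In a suitable basis, $X\otimes I_L+\sqrt t\,I_d\otimes G_L$ is block diagonal with blocks $X+\sqrt t\,y_pI_d$. The entries of its $k$th tensor power on the antisymmetric subspace are its $k\times k$ minors, so they have degree at most $d$ in each $y_p$. After multiplication by $\Delta(y)^2$, the degree in each $y_p$ is at most $d+2(L-1)\le2N-1$.

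The $N$-point Gauss--Hermite quadrature rule is a probability measure that matches the standard Gaussian moments up to degree $2N-1$. It is supported on the zeros of the $N$th Hermite polynomial, which lie in $[-2\sqrt N,2\sqrt N]$. Substituting it for the Gaussian measure in each coordinate changes neither the integral in~\eqref{eq:dual} nor the integral of $\Delta^2$. Thus~\eqref{eq:dual} remains true with $G_L$ replaced by a random Hermitian $Y$ with $\norm Y\le2\sqrt N$. Now $X\otimes I+\sqrt t\,I\otimes Y\succeq0$, and its tensor power commutes with $P_-$. Hence the left side of~\eqref{eq:dual} is positive semidefinite.

Finally, trace out $(\C^L)^{\otimes k}$. By Fact~\ref{fact:rep}(ii), the partial trace of $P_-$ is
\[
\frac1{k!}\sum_{\pi}\mathrm{sgn}(\pi)L^{\cyc(\pi)}\pi=\frac1{k!}\prod_{j\le k}(L-J_j).
\]
On a summand with $\lambda_1\le L$ all contents are at most $L-1$, so this is a strictly positive scalar. Therefore $H_k(X,t)\succeq0$ on each such summand.
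\end{proof}

Fix a matrix $V\succeq0$ and write $\widetilde H_k=(V^{1/2})^{\otimes k}H_k(X,t)(V^{1/2})^{\otimes k}$. Both conversions will be analyzed through the finite sums
\begin{equation}\label{eq:W}
W_L(X,t)=e^{-\tr(VX)+t\norm V_F^2/2}\bigoplus_k\frac{\Pi_L^k\widetilde H_k}{k!},\qquad \Phi_L(X,t)=\tr W_L(X,t).
\end{equation}
For $A\succeq0$ we have $W_L(A,0)=\Pi_L\Ps(V^{1/2}AV^{1/2})$.

\begin{lemma}\label{lem:gradient}
On $\calR_L$ we have $0<\Phi_{L-1}\le\Phi_L$ and $\norm{\nabla_X\Phi_L}_F\le\norm V_F\,(\Phi_L-\Phi_{L-1})$.
\end{lemma}
\begin{proof}
Let $F_L=\sum_k\tr(\Pi^k_L\widetilde H_k)/k!$. By Lemma~\ref{lem:positive}, every Schur summand with $\lambda_1\le L$ contributes a nonnegative amount, and $k=0$ contributes $1$. So $1\le F_{L-1}\le F_L$.

The derivative of $H_{k+1}$ in a direction $K$ is a sum of $k+1$ terms, each with $K$ in one position and $H_k$ in the others. By permutation invariance,
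\[
\tr(K\,\nabla F_L)=\sum_k\frac1{k!}\tr\Bigl[\Pi_L^{k+1}\bigl(\widetilde H_k\otimes V^{1/2}KV^{1/2}\bigr)\Bigr].
\]
Since $\Pi_L^{k+1}\preceq\Pi_L^k\otimes I$, we may replace $\widetilde H_k$ here by $\Pi_L^k\widetilde H_k\succeq0$. For $K\succeq0$, Fact~\ref{fact:rep}(i) now gives
\[
F_{L-1}\tr(KV)\le\tr(K\,\nabla F_L)\le F_L\tr(KV).
\]
Hence $0\preceq F_LV-\nabla F_L\preceq(F_L-F_{L-1})V$. The Frobenius norm is monotone on positive semidefinite matrices, and $\nabla\Phi_L$ equals $\nabla F_L-F_LV$ times the exponential in~\eqref{eq:W}. The lemma follows.
\end{proof}

For $T>0$ and a continuous path $X_t$ with $X_0\succ0$, define
\[
\tau=\min\bigl(T,\ \inf\{t:\lmin(X_t)\le2\sqrt{tN}\}\bigr).
\]
Then $(X_t,t)\in\calR_L$ for all $t\le\tau$.

\begin{lemma}\label{lem:stop}
Let $A\succ0$, $X_t=A+tV+B_t$ and $q=q_L(V^{1/2}AV^{1/2})$. Then
\[
\E W_L(X_\tau,\tau)=\Pi_L\Ps(V^{1/2}AV^{1/2})
\qquad\text{and}\qquad
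\E|\Phi_L(X_\tau,\tau)-1|\le q+\norm V_F\sqrt{Tq}.
\]
\end{lemma}
\begin{proof}
By the Cameron--Martin theorem, adding the drift $V$ up to time $t$ multiplies Wiener measure by $\zeta_t=\exp(\tr(VB_t)-t\norm V_F^2/2)$. By~\eqref{eq:mart}, $\zeta_tW_L(A+B_t,t)$ is a martingale. Hence so is $W_L(X_t,t)$, and the same holds with $L-1$ in place of $L$. The first claim is optional stopping.

Let $\phi_t$ and $\phi'_t$ be the values of $\Phi_L$ and $\Phi_{L-1}$ at $(X_{t\wedge\tau},t\wedge\tau)$. They are martingales with $0<\phi'_t\le\phi_t$, $1-q\le\phi_0\le1$ and $\phi_0-\phi_0'\le q$. It\^o's formula and Lemma~\ref{lem:gradient} give
\[
\E\Bigl[\phi_T\log\frac{\phi_T}{\phi_0}\Bigr]
=\frac12\E\int_0^\tau\frac{\norm{\nabla\Phi_L(X_t,t)}_F^2}{\phi_t}\,dt
\le\frac{\norm V_F^2}2\int_0^T\E[\phi_t-\phi_t']\,dt
\le\frac{\norm V_F^2\,Tq}2 .
\]
The stochastic integral has mean zero because, up to time $\tau$, the quantities $\Phi_L$, $1/\Phi_L$ and $\norm{\nabla\Phi_L}_F$ grow at most exponentially in $\norm{B_t}$. Pinsker's inequality for the density $\phi_T/\phi_0$ gives $\E|\phi_T-\phi_0|\le\norm V_F\sqrt{Tq\phi_0}$, which proves the second claim.
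\end{proof}

\section{Balanced Case}

We now give the two conversions. Each has parameters $L$ and $T$.

\begin{algorithm}[h!]
\caption{From copies to a Gaussian matrix}\label{alg:measure}
\begin{algorithmic}
\State \textbf{Input:} the state $\Ps(M)$
\State Let $\tau$ be the stopping time of the path $I+B_t$. For Borel sets $\calB\subseteq\Herm_d$, define
\[
\mathsf E(\calB)=\E\Bigl[\mathbf 1\{\tau=T,\ B_T/T\in\calB\}\bigoplus_k\Pi_L^kH_k(I+B_T,T)\Bigr]
\]
\State \textbf{Output:} the outcome of $\mathsf E$, with the remaining effect $I-\mathsf E(\Herm_d)$ reported as $0$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h!]
\caption{From a Gaussian matrix to copies}\label{alg:prepare}
\begin{algorithmic}
\State \textbf{Input:} a matrix $Y\in\Herm_d$
\State Set $X=Y+TI$, and take $V=I$ in~\eqref{eq:W}
\State \textbf{Output:} the state $W_L(X,T)/\Phi_L(X,T)$ if $(X,T)\in\calR_L$, and zero copies otherwise
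\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:convert}
Both algorithms are valid quantum operations. Let $q=q_L(M)$. For the path $X_t=A+tV+B_t$, put $\mathrm{err}(A,V)=\Pr[\tau<T]+q+\norm V_F\sqrt{Tq}$.
\begin{enumerate}[label=(\alph*)]
\item For $M\succeq0$, the outcome of Algorithm~\ref{alg:measure} is within distance $\mathrm{err}(I,M)$ of $M+G/\sqrt T$.
\item For $M\succ0$, the average output of Algorithm~\ref{alg:prepare} on $Y=M+\sqrt T\,G$ is within distance $\mathrm{err}(M,I)$ of $\Ps(M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:positive}, Algorithm~\ref{alg:prepare} outputs a state and $\mathsf E(\calB)\succeq0$. Positivity at time $\tau$ and optional stopping give
\[
\mathsf E(\Herm_d)\preceq\E\bigoplus_k\Pi^k_LH_k(I+B_\tau,\tau)=\Pi_L\preceq I,
\]
so Algorithm~\ref{alg:measure} is a POVM.

(a) Take $V=M$, and let $\zeta_T$ be as in the proof of Lemma~\ref{lem:stop}. By~\eqref{eq:W},
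\[
\tr(\mathsf E(\calB)\Ps(M))=\E\bigl[\mathbf 1\{\tau=T,\ B_T/T\in\calB\}\ \zeta_T\,\Phi_L(I+B_T,T)\bigr].
\]
By the Cameron--Martin theorem this equals $\E[\mathbf 1\{\tau=T,\ M+B_T/T\in\calB\}\,\Phi_L(X_\tau,\tau)]$, where now $X_t=I+tM+B_t$ and $\tau$ is its stopping time. By Lemma~\ref{lem:stop}, it is at least $\Pr[M+B_T/T\in\calB]-\mathrm{err}(I,M)$. This holds for all $\calB$, which bounds the total variation distance.

(b) Write $Y=M+B_T$ and $X_t=M+tI+B_t$. The state $\omega=W_L(X_\tau,\tau)/\Phi_L(X_\tau,\tau)$ equals the output whenever $\tau=T$. Moreover $\norm{\omega-W_L(X_\tau,\tau)}_1=|1-\Phi_L(X_\tau,\tau)|$ and $\norm{\Pi_L\Ps(M)-\Ps(M)}_1\le q$. Lemma~\ref{lem:stop} gives $\norm{\E\omega-\Ps(M)}_1\le2q+\norm V_F\sqrt{Tq}$, and the claim follows.
\end{proof}

When the spectrum is nearly flat, the noise that the measurement produces almost equals the noise that the preparation can absorb.

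\begin{theorem}\label{thm:balanced}
Let $0<\gamma\le1/20$, $\xi=\gamma^2/6$ and $\mu\ge C\gamma^{-5}d$. There are maps depending only on $d,\gamma,\mu$ which, for every $M$ with $(1-\xi)\mu I\preceq M\preceq\mu I$, perform the following conversions with error at most $\exp(-c\gamma^4\mu)$:
\[
\text{(a)}\quad\Ps(M)\longrightarrow M+\sqrt{\frac\mu{1-3\gamma}}\;G,
\qquad\qquad
\text{(b)}\quad M+\sqrt{(1-3\gamma)\mu}\;G\longrightarrow\Ps(M).
\]
\end{theorem}
\begin{proof}
Take $L=\lceil(1+\xi)\mu\rceil$ and $\alpha=(1-\xi)\mu$. Then $\mu\le N\le(1+2\xi)\mu$ and $N-\alpha\le\gamma^2N/2$.

For (a), run Algorithm~\ref{alg:measure} with $T=(1-3\gamma)/\mu$, so that $TN\le(1-\gamma)^2$. For $t\le T$,
\[
\lmin(I+tM)-2\sqrt{tN}\ \ge\ (1-\sqrt{tN})^2-t(N-\alpha)\ \ge\ \gamma^2/2 .
\]
For (b), run Algorithm~\ref{alg:prepare} with $T=(1-3\gamma)\mu\le(1-\gamma)^2N$. For $t\le T$,
\[
\lmin(M+tI)-2\sqrt{tN}\ \ge\ (\sqrt N-\sqrt t)^2-(N-\alpha)\ \ge\ \gamma^2N/2 .
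\]
In both cases, $\tau<T$ forces $\sup_{t\le T}\norm{B_t}\ge\frac12\gamma^2\sqrt{\mu T}$. By Fact~\ref{fact:tails}(iii), this has probability at most $4\exp(-c\gamma^4\mu)$.

In both cases we also have $\norm V_F^2T\le d\mu\le\mu^2$. Since $d\log(4e/\xi)=O(d/\gamma)$, Claim~\ref{claim:row} gives $q\le\exp(-c\gamma^4\mu)$. By Lemma~\ref{lem:convert}, the error is $O(\mu)\exp(-c\gamma^4\mu/2)$. The hypothesis implies $\gamma^4\mu\ge C^{4/5}\mu^{1/5}$, so the prefactor is absorbed by decreasing $c$.
\end{proof}

The same algorithms work without flatness, at other noise levels.

\begin{theorem}\label{thm:general}
Let $\mu\ge Cd$ and $\alpha\ge0$. For every $M$ with $\alpha I\preceq M\preceq\mu I$, the following conversions can be performed with error at most $e^{-c\mu}$, by maps depending only on $d,\alpha,\mu$:
\[
\text{(a)}\quad\Ps(M)\longrightarrow M+8\sqrt\mu\;G,
\qquad\qquad
\text{(b)}\quad M+\frac{\alpha}{8\sqrt\mu}\,G\longrightarrow\Ps(M)\quad\text{if }\alpha>0 .
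\]
\end{theorem}
\begin{proof}
Take $L=\lceil2\mu\rceil$, so that $N\le4\mu$ and $q\le(4e)^de^{-\mu/16}$. In (a) take $T=1/(64\mu)$, so that $2\sqrt{TN}\le1/2$. In (b) take $T=\alpha^2/(64\mu)$, so that $2\sqrt{TN}\le\alpha/2$. In both cases $\tau<T$ forces $\sup_{t\le T}\norm{B_t}\ge4\sqrt{\mu T}$, and $\norm V_F^2T\le d\mu$. Conclude with Lemma~\ref{lem:convert} and Fact~\ref{fact:tails}(iii).
\end{proof}

\section{Filtering Reduction}

We need a multiplicative estimate of $\rho$. The measurement below is a Gaussian form of the pretty good measurement of~\cite{HHJWY}; see~\cite{PSTW} for its relation to random purification and~\cite{NZ} for a related Gaussian measurement. We include a proof of the exact statement that we use.

\begin{lemma}\label{lem:pilot}
There is a measurement whose outcome on $\Ps(M)$, for every $M\succeq0$, is distributed as $M^{1/2}U+Z$. Here $U$ is a Haar unitary and $Z$ is an independent $d\times d$ standard complex Gaussian matrix.
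\end{lemma}
\begin{proof}
Relative to the law of $Z$, the desired density at $Y$ is
\begin{align*}
e^{-\tr M}\E_Ue^{2\,\mathrm{Re}\tr(U^\dagger M^{1/2}Y)}
&=e^{-\tr M}\sum_k\frac{\E_U|\tr(U^\dagger M^{1/2}Y)|^{2k}}{k!^2}\\
&=e^{-\tr M}\sum_k\sum_{\lambda\vdash k}\frac{(\dim\lambda)^2\,s_\lambda(MYY^\dagger)}{k!^2\dim V_\lambda}.
\end{align*}
The first step uses the invariance of $U$ under phases. The second uses $(\tr X)^k=\sum_\lambda\dim\lambda\cdot\tr\pi_\lambda(X)$ and Schur orthogonality. The result equals $\tr(K(Y)\Ps(M))$ for
\[
K(Y)=\bigoplus_k\bigoplus_{\lambda\vdash k}\frac{\dim\lambda}{k!\dim V_\lambda}\ I\otimes\pi_\lambda(YY^\dagger)\ \succeq\ 0 .
\]
It remains to check that $\E K(Z)=I$. By Schur's lemma, $\E K(Z)$ is a scalar $x_\lambda$ on each summand. Every density integrates to $1$, so $\sum_\lambda x_\lambda\dim\lambda\cdot s_\lambda(M)/|\lambda|!=e^{\tr M}$ for all $M\succeq0$. Comparing homogeneous parts and using the linear independence of Schur polynomials gives $x_\lambda=1$.
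\end{proof}

\begin{algorithm}[h!]
\caption{Universal shadows, with $\gamma\le1/20$, $\xi=\gamma^2/6$ and $\eta=(1-3\gamma)^2$}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Measurement phase} (input $\rho^{\otimes n}$)
\State Form two independent batches $\Ps(\gamma n\rho)$ and $\Ps((1-2\gamma)n\rho)$
\State Apply Lemma~\ref{lem:pilot} to the first batch to get $Y_0$, and set $\tilde\rho=Y_0Y_0^\dagger/((1-\xi/4)^2\gamma n)$
\State Filter the second batch by $\lmin(\tilde\rho)^{1/2}\tilde\rho^{-1/2}$, and set $\mu=(1-2\gamma)n\lmin(\tilde\rho)$
\State Apply the map of Theorem~\ref{thm:balanced}(a) with parameter $\mu$ to get $Y$, and record $(\tilde\rho,Y)$
\Statex \textbf{Preparation phase} (input $\tilde\rho,Y,k$)
\State Apply the map of Theorem~\ref{thm:balanced}(b) with parameter $\eta\mu$ to $\eta Y$
\State Filter by $\lmax(\tilde\rho)^{-1/2}\tilde\rho^{1/2}$, and output $k$ of the surviving copies
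\end{algorithmic}
\end{algorithm}

If Algorithm~\ref{alg:main} runs out of copies in Line 1 or Line 6, it outputs a fixed state. The matrix $\tilde\rho$ is almost surely invertible, and it need not have trace one.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a=\lmin(\rho)$ and $b=\lmax(\rho)$, and assume $na\ge C\gamma^{-5}d$. We show that Algorithm~\ref{alg:main} has the stated error for all $k\le(1-10\gamma)na/b$. Running it with $\gamma/20$ in place of $\gamma$ then proves the theorem.

Line 1 has error $\Pr[\Poi((1-\gamma)n)>n]\le e^{-\gamma^2n/2}$. In Line 2 we have $Y_0=\sqrt{\gamma n}\,\rho^{1/2}U+Z$. By Fact~\ref{fact:tails}(ii), $\norm Z\le(\xi/4)\sqrt{\gamma na}$ except with probability $2\exp(-c\gamma^5na)$. In that case all singular values of $\rho^{-1/2}Y_0/\sqrt{\gamma n}$ lie in $1\pm\xi/4$, and so
\begin{equation}\label{eq:pilot}
(1-\xi)\,\tilde\rho\ \preceq\ \rho\ \preceq\ \tilde\rho .
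\end{equation}
Condition on a value of $\tilde\rho$ satisfying~\eqref{eq:pilot}. This does not affect the second batch.

By Claim~\ref{claim:filter}, Line 3 produces $\Ps(M)$ with $M=\mu\,\tilde\rho^{-1/2}\rho\,\tilde\rho^{-1/2}$. By~\eqref{eq:pilot}, $(1-\xi)\mu I\preceq M\preceq\mu I$ and $\mu\ge\eta\mu\ge na/2$. So Theorem~\ref{thm:balanced} applies in Lines 4 and 5, each time with error at most $\exp(-c\gamma^4na)$. Up to this error, $\eta Y$ is distributed as
\[
\eta M+\eta\sqrt{\frac{\mu}{1-3\gamma}}\;G\ =\ \eta M+\sqrt{(1-3\gamma)\,\eta\mu}\;G ,
\]
and Line 5 produces $\Ps(\eta M)$.

The filter in Line 6 turns this into $\Ps(\nu\rho)$, where by~\eqref{eq:pilot}
\[
\nu=\frac{\eta\mu}{\lmax(\tilde\rho)}\ \ge\ (1-3\gamma)^2(1-2\gamma)(1-\xi)\,\frac{na}b\ \ge\ (1-9\gamma)\,\frac{na}b .
\]
Fewer than $k$ copies survive with probability at most $\exp(-\gamma^2na/(2b))\le\exp(-\gamma^2na/2)$. Since $\gamma^5na\ge C$, the errors sum to at most $\exp(-c\gamma^5na)$ after decreasing $c$.
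\end{proof}

\section{Lower Bounds}

Call a linear map $\Lambda$ \emph{copositive} if $X\mapsto\Lambda(X)^T$ is completely positive. A measure-and-prepare channel is copositive, and so is any channel followed by a transpose. It therefore suffices to prove Theorem~\ref{thm:lower} for trace-preserving copositive maps $\Lambda$ that take $\rho^{\otimes n}$ close to $\rho^{\otimes k}$. Such maps contract the trace norm of Hermitian matrices. We use two further properties, which are the Kadison--Schwarz inequality and Choi's theorem applied to $X\mapsto\Lambda(X)^T$.
\begin{enumerate}[label=(P\arabic*)]
\item If $\Lambda$ is copositive and trace preserving, its adjoint satisfies $\Lambda^*(B)^\dagger\Lambda^*(B)\preceq\Lambda^*(BB^\dagger)$.
\item If $\Lambda$ is copositive, there is $\Xi\succeq0$ with $\tr(Y\Lambda(X))=\tr(\Xi\,(X\otimes Y))$ for all $X,Y$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
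Let $u,v$ be orthonormal eigenvectors of $\rho$ with eigenvalues $b=\lmax(\rho)$ and $a=\lmin(\rho)$. Put $\kappa=b/a$, $\Gamma=uv^\dagger$, $\rho_j=\rho^{\otimes j}$ and $h=\sqrt{a/n}$. Note that $h\le a$. Let $\delta\in(0,1]$ bound the error on the given neighborhood, and suppose $k\ge(1+\gamma)n/\kappa$. We show that $\delta=\Omega(\gamma^3/\kappa^2)$. By discarding outputs we may assume $k=\lceil(1+\gamma)n/\kappa\rceil$. Then $k\le3n$ and $kb\ge na\ge1$.

\emph{Step 1: derivatives are nearly preserved.} Define $\Delta_j(K)=h\sum_{l\le j}\rho^{\otimes(l-1)}\otimes K\otimes\rho^{\otimes(j-l)}$. Let $K$ be $\Gamma+\Gamma^\dagger$ or $i(\Gamma-\Gamma^\dagger)$, and let $\theta\in(0,1]$. Then $\sigma=\rho+\theta hK$ is a state in the neighborhood. Since $\tr K=0$, the terms in the expansion of $\sigma^{\otimes j}$ are orthogonal for the inner product $\tr(X^\dagger\rho_j^{-1}Y)$. Also $\norm X_1^2\le\tr(X^\dagger\rho_j^{-1}X)$ by H\"older's inequality. With $x=\theta^2h^2\tr(K\rho^{-1}K)\le2\theta^2/n$, we get for $j\le3n$
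\[
\norm{\sigma^{\otimes j}-\rho_j-\theta\Delta_j(K)}_1^2\le(1+x)^j-1-jx=O(\theta^4).
\]
So $\norm{\Lambda(\Delta_n(K))-\Delta_k(K)}_1\le4\delta/\theta+O(\theta)$. Taking $\theta=\sqrt\delta$ and combining the two choices of $K$,
\begin{equation}\label{eq:deriv}
\norm{\Lambda(\Delta_n(\Gamma))-\Delta_k(\Gamma)}_1=O(\sqrt\delta).
\end{equation}

\emph{Step 2: the input side.} We have $\Delta_n(\Gamma)=\rho_nF$ with $F=(h/b)\sum_l\Gamma_l$, and $\tr(\rho_nFF^\dagger)=1/\kappa$. For any operator $B$ on the output, Cauchy--Schwarz and (P1) give
\begin{equation}\label{eq:input}
|\tr(B\,\Lambda(\Delta_n(\Gamma)))|^2
\le\frac{\tr\bigl(\rho_n\Lambda^*(B)^\dagger\Lambda^*(B)\bigr)}\kappa
\le\frac{\tr(\rho_kBB^\dagger)+\delta\norm B^2}\kappa .
\end{equation}

\emph{Step 3: the output side.} Let $A=(ka)^{-1/2}\sum_{l\le k}\Gamma_l^\dagger$. Then $\Delta_k(\Gamma)=\sqrt{k/n}\,A^\dagger\rho_k$ and $\tr(\rho_kAA^\dagger)=1$. Using $\tr(\rho\Gamma)=0$ and $\Gamma^2=0$,
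\[
\tr\bigl(\rho_k(AA^\dagger)^2\bigr)=\frac{k(k-1)(a^2+ab)+ka}{(ka)^2}\le1+\kappa+\frac1{ka}\le3\kappa .
\]
Set $R=30\kappa/\gamma$, let $Q$ be the spectral projector of $AA^\dagger$ onto $[0,R]$, and take $B=QA$. Then $\norm B^2\le R$, $\tr(\rho_kBB^\dagger)\le1$, and
\[
\tr(B\,\Delta_k(\Gamma))=\sqrt{k/n}\,\tr(\rho_kQAA^\dagger)\ge\sqrt{k/n}\,(1-3\kappa/R).
\]
Combine this with~\eqref{eq:deriv} and~\eqref{eq:input} and multiply by $\sqrt\kappa$ to obtain
\[
1+\gamma/4\ \le\ \sqrt{1+\gamma}\,(1-\gamma/10)\ \le\ \sqrt{1+\delta R}+O(\sqrt{\kappa R\delta})\ =\ 1+O\bigl(\kappa\sqrt{\delta/\gamma}\bigr).
\]
Hence $\delta=\Omega(\gamma^3/\kappa^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We may assume $k=1$. Let $\delta$ bound the error, and put $D=\lfloor d/2\rfloor$ and $p=2aD\le1/2$. Let $Z$ be a $D\times r$ standard complex Gaussian matrix with $r=KD$, and set
\[
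\sigma=\frac{ZZ^\dagger}{\tr ZZ^\dagger},\qquad \rho=p\,\sigma\ \oplus\ \frac{1-p}{d-D}\,I_{d-D}.
\]
By Fact~\ref{fact:tails}(ii), we can fix an absolute integer $K$ so that $\kappa(\sigma)\le2$ except with probability $2e^{-D}$. Call such $\sigma$ good. For good $\sigma$ we have $aI\preceq\rho\preceq(2/d)I$. Suppose for a contradiction that $np\le D^2/(12e^4)$.

Let $P$ project onto the first block, and define
\[
s=\E\tr\bigl[\sigma\,P\Lambda(\rho^{\otimes n})P\bigr],\qquad w=\E\tr\bigl[P\Lambda(\rho^{\otimes n})\bigr].
\]
Since $\norm\sigma\le2/D$ for good $\sigma$, the error guarantee implies
\begin{equation}\label{eq:sw}
s\ge p\,\E\tr\sigma^2-2\delta/D-2e^{-D},\qquad w\le p+\delta+2e^{-D}.
\end{equation}

Let $\Omega_j=\E\sigma^{\otimes j}$. Wick's formula and the independence of $\sigma$ and $\tr ZZ^\dagger$ give
\[
\Omega_j=\frac{\sum_{\pi\in S_j}r^{\cyc(\pi)}\pi}{Dr(Dr+1)\cdots(Dr+j-1)}.
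\]
In particular $\E\tr\sigma^2=(D+r)/(Dr+1)$. Put $\ell=\lfloor D/2\rfloor$. By Fact~\ref{fact:rep}(ii) and $J_{j+1}\preceq jI$,
\begin{equation}\label{eq:jm}
\Omega_{j+1}=(\Omega_j\otimes I)\,\frac{r+J_{j+1}}{Dr+j}\ \preceq\ \Bigl(\frac{r+\ell}{Dr}\,\Omega_j+(I-\Pi^j_\ell)\,\Omega_j\Bigr)\otimes I .
\end{equation}

The state $\rho^{\otimes n}$ can be produced by drawing $j\sim\mathrm{Bin}(n,p)$ and applying a fixed channel to $\sigma^{\otimes j}$. Compose this channel with $\Lambda$ and with compression to the first block. The result is copositive and does not increase the trace. Let $\Xi_j$ be its matrix from (P2), whose partial trace over the last factor is at most $I$. Then $s=\E_j\tr(\Xi_j\Omega_{j+1})$ and $w=\E_j\tr(\Xi_j(\Omega_j\otimes I))$. By~\eqref{eq:jm},
\begin{equation}\label{eq:supper}
s\ \le\ \frac1D\Bigl(1+\frac1{2K}\Bigr)w+\Pr[\lambda_1>\ell],
\end{equation}
where $\lambda$ is measured on $\sigma^{\otimes j}$ and the probability is also over $j$ and $\sigma$.

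Let $g=\ell+1>D/2$. For good $\sigma$, the expected number of weakly increasing subsequences of length $g$ in the word of Fact~\ref{fact:rep}(iii) is at most
\[
\binom ng p^g\binom{g+D-1}{g}\Bigl(\frac2D\Bigr)^g\le\Bigl(\frac{12e^2np}{D^2}\Bigr)^g\le e^{-D}.
\]
So $\Pr[\lambda_1>\ell]\le3e^{-D}$. Combining~\eqref{eq:sw} with~\eqref{eq:supper} and multiplying by $D/p$, we obtain
\[
\frac1{2K}\ \le\ \frac{4\delta}p+O\Bigl(\frac1{D^2}+\frac{De^{-D}}p\Bigr).
\]
Here $\delta/p\le2c$ because $\delta\le c\,ad$, and $De^{-D}/p\le e^{d/4-D}$ because $a\ge e^{-d/4}$. This is a contradiction for small $c$ and large $d$. Hence $n>D^2/(12e^4p)=\Omega(d/a)$.
\end{proof}

\section{Proofs of the Consequences}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Theorem~\ref{thm:main} with $\gamma=1/2$ gives the upper bound, since $\log(b/a)\le d/4$. Since $(a/b)^2\le ad$, Theorem~\ref{thm:lower}(b) gives $n=\Omega(d/a)$. Adding unused copies, we may therefore assume $n\ge2/a$ at a constant-factor cost. Let $\rho$ have one eigenvalue $b/2$, one eigenvalue $2a$, and $d-2$ equal eigenvalues, which then lie in $[2a,b/2]$. All states within distance $\sqrt{2a/n}\le a$ of $\rho$ belong to the class. Theorem~\ref{thm:lower}(a) with $\gamma=1$ gives $n=\Omega(kb/a)$.
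\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Every $\rho\in\calS_\kappa$ satisfies $I/(\kappa d)\preceq\rho\preceq\kappa I/d$.

For the first conversion, form $\Ps(\nu\rho)$ with $\nu=64\kappa n$ and apply Theorem~\ref{thm:general}(a) with $\mu=\nu\kappa/d$. Dividing the outcome by $\nu$ leaves noise of variance $64\mu/\nu^2=1/(nd)$.

For the second, use Theorem~\ref{thm:general}(b) with $M=2n\rho$, $\alpha=2n/(\kappa d)$ and $\mu=2n\kappa/d$. Its input is $2n$ times an observation of $\rho$ with noise of variance $\alpha^2/(64\mu\cdot4n^2)=1/(128\kappa^3nd)$. Keep $n$ of the resulting copies.

In both cases $\mu\ge n/d\ge Cd$, and the Poisson tails contribute $e^{-\Omega(n)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
(a) In $\calG_n$, project the observation onto the matrices of trace one to get $\rho+G_0/\sqrt{nd}$. The largest estimation error has expectation $w/\sqrt n$. Markov's inequality and Theorem~\ref{thm:equiv} give the upper bound.

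Conversely, let $n'=C_\kappa(n^*+d^2)$ for a large constant $C_\kappa$. By Theorem~\ref{thm:equiv}, some estimator in $\calG_{n'}$ succeeds with probability $0.8$ on $\calS_\kappa$. Draw $\rho=I/d+G_0'/\sqrt{n'd}$, where $G_0'$ is an independent copy of $G_0$. This lies in $\calS_\kappa$ with probability at least $0.9$, so the estimator succeeds with probability at least $0.7$ overall. The posterior law of $\rho$ is a translate of the law of $G_0/\sqrt{2n'd}$. By Anderson's inequality,
\[
\Pr\Bigl[\max_i|\tr(O_iG_0)|\le\eps\sqrt{2n'd}\Bigr]\ge0.7 .
\]
The mean of a seminorm of a Gaussian vector is at most a constant times its median. Hence $w=O(\eps\sqrt{n'})$.

(b) If $Y$ is a sample of $\calG_n$ for $\rho$ and $G'$ is an independent GUE matrix, then $\Psi(Y)+(\mathrm{id}-\Psi\Psi^*)^{1/2}(G')/\sqrt{nd}$ is a sample of $\calG_n$ for $\Psi(\rho)$. Place this step between the two conversions of Theorem~\ref{thm:equiv}.
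\end{proof}

For the last proof we recall the splitting maps of~\cite[Appendix D]{CLL}. Fix a basis of $\C^d$ and integers $\beta_j\ge0$, and let $D=\sum_j2^{\beta_j}$. There are a channel $\Split$ and a linear map $\Dsplit$, both from $\Herm_d$ to $\Herm_D$, such that
\[
\tr\bigl(\Dsplit(O)\,\Split(X)\bigr)=\tr(OX),\qquad\norm{\Dsplit(O)}_F^2\le4D\norm O^2,
\]
and $\Split(\diag(x))$ is diagonal with entries $x_j2^{-\beta_j}$. (The channel draws a uniformly random bit string and appends its first $\beta_j$ bits to the $j$th basis vector.)

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Form two independent batches $\Ps(\nu\rho)$ with $\nu=n/4$. Apply Lemma~\ref{lem:pilot} to the first to get $Y_0=\sqrt\nu\,\rho^{1/2}U+Z$, and set $S=2Y_0Y_0^\dagger/\nu+2I/d$. Except with probability $2e^{-cn/d}$ we have $\norm Z^2\le\nu/d$. In that case $\tr S\le10$, and
\[
\nu\rho=(Y_0-Z)(Y_0-Z)^\dagger\preceq2Y_0Y_0^\dagger+2ZZ^\dagger\preceq\nu S .
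\]
Condition on an $S$ with $\rho\preceq S$ and $\tr S\le10$. Work in its eigenbasis, with eigenvalues $x_j\ge2/d$, and let $\beta_j=\lceil\log_2(dx_j)\rceil$. Then $D\le20d$ and $\Split(\rho)\preceq\Split(S)\preceq I/d$.

Apply $\Split$ to each copy in the second batch. Then apply Theorem~\ref{thm:general}(a) in dimension $D$, with $\alpha=0$ and $\mu=\nu/d$. The outcome $Y$ is within distance $e^{-cn/d}$ of $\nu\Split(\rho)+8\sqrt{\nu/d}\,G$. Define $\hat\rho$ by $\tr(O\hat\rho)=\tr(\Dsplit(O)Y)/\nu$. Under this Gaussian law, $\tr(O\hat\rho)$ has mean $\tr(O\rho)$ and variance at most $256D\norm O^2/(\nu d)=O(\norm O^2/n)$. Averaging over $S$ gives the mixture.
\end{proof}

\end{document}
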